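\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\def\N{\mathbb N}
\def\R{\mathbb R}
\def\S{\mathbb S}
\providecommand{\norm}[1]{\left\lVert#1\right\rVert}
\providecommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\ip}[2]{\left\langle #1, #2 \right\rangle}
\DeclareMathOperator*{\Argmin}{argmin}
\newcommand{\CAT}{\textup{CAT}}
\newcommand{\opclitvl}[2]{\left]#1, #2\right]}
\newcommand{\clopitvl}[2]{\left[#1, #2\right[}
\newcommand{\openitvl}[2]{\left]#1, #2\right[}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\title[The complexity of the proximal point algorithm]
{The worst-case complexity of the Kimura--Kohsaka proximal point algorithm
near distance $\pi/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

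\begin{document}
\begin{abstract}
We study the proximal point algorithm with the perturbation $\tan d\sin d$
for convex functions on complete $\CAT(1)$ spaces in which all distances are
less than $\pi/2$. With a constant parameter $\lambda$, the worst-case number
of steps needed to reach the accuracy $\varepsilon\leq 1/\lambda$ from
distance at most $\rho$ to a minimizer is asymptotic to
\[
 \frac{2\log\log\sec\rho}{\log\log\log\sec\rho}
 +\frac{\pi^2}{8\lambda\varepsilon}
\]
as $\rho\uparrow\pi/2$, uniformly in $\varepsilon$. The first term has no
counterpart in Hilbert spaces. For any parameters fixed in advance, the error
after $n$ steps is uniformly bounded over all solvable problems on such spaces
of dimension at most $D$ if and only if $n>D$. The lower bounds come from
explicit Lipschitz convex functions on spherical simplices.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

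We prove two theorems that show how far the convergence rate of Kimura and
Kohsaka~\cite{KK17} can be made independent of the problem being solved.

A $\CAT(1)$ space is called admissible when all its distances are less than
$\pi/2$. By an \emph{instance} we mean an admissible complete $\CAT(1)$ space
$X$ together with a proper lower semicontinuous convex function
$f\colon X\to\opclitvl{-\infty}{\infty}$, a minimizer $u$ of $f$, and a point
$x_0\in X$. Given positive parameters $\{\lambda_n\}$, which are fixed before
the instance is chosen, the algorithm of~\cite{KK17} is
\begin{align}\label{eq:ppa}
 x_{n}=\Argmin_{y\in X}
 \left\{f(y)+\frac{1}{\lambda_n}\tan d(y,x_{n-1})\sin d(y,x_{n-1})\right\}
 \quad (n\in\N).
\end{align}
Its error after $n$ steps is $F_n=f(x_n)-f(u)$. For $0<\rho<\pi/2$ and
$\varepsilon>0$, let $N(\rho,\varepsilon)$ be the least $n\in\N$ such that
$F_n\leq\varepsilon$ for every instance with $d(x_0,u)\leq\rho$. For $\rho$
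close to $\pi/2$, put
\begin{align*}
 L(\rho)=\frac{\log\log\sec\rho}{\log\log\log\sec\rho}.
\end{align*}

\begin{theorem}\label{thm:main}
 Let $\lambda>0$ and $\lambda_n=\lambda$ for all $n\in\N$. Then
 \begin{align}\label{eq:main}
  N(\rho,\varepsilon)=\bigl(1+o(1)\bigr)
  \left(2L(\rho)+\frac{\pi^2}{8\lambda\varepsilon}\right)
 \end{align}
 as $\rho\uparrow\pi/2$, uniformly in
 $\varepsilon\in\opclitvl{0}{1/\lambda}$. The lower bound holds already for
 Lipschitz convex functions with a unique minimizer on admissible spherical
 simplices.
\end{theorem}

\begin{theorem}\label{thm:dim}
 Let $\{\lambda_k\}$ be any sequence of positive numbers and let $n,D\in\N$.
 \begin{enumerate}
  \item[(i)] If $n\leq D$, then for each $M>0$ there is an instance in which
  $X$ is a spherical simplex of dimension at most $D$, $f$ is Lipschitz, and
  $F_n>M$.
  \item[(ii)] If $n>D$, then every instance with $\dim X\leq D$ satisfies
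  \begin{align*}
   F_n\leq\frac{\pi}{\min_{k\leq n}\lambda_k}
   \left(\log\frac{n+1}{D+1}\right)^{-1}.
  \end{align*}
 \end{enumerate}
\end{theorem}

Here $\dim X$ is the supremum of the covering dimensions of the compact subsets
of $X$. It agrees with the geometric dimension of Kleiner~\cite{Kleiner}.

The proximal point algorithm in Hilbert spaces goes back to
Martinet~\cite{Martinet} and Rockafellar~\cite{Rockafellar}. Consider it with
the perturbation $d^2/\lambda$, which agrees with that of~\eqref{eq:ppa} to
second order. G\"uler~\cite{Guler} bounded the error by
$d(x_0,u)^2/(\lambda n)$, and Ba\v{c}\'ak~\cite{Bacak} extended this bound to
complete $\CAT(0)$ spaces. Taylor, Hendrickx, and
Glineur~\cite[Theorem~4.1]{THG} showed that the exact Euclidean worst case is
half of it and is attained by a multiple of the absolute value on the line.
Thus the Euclidean complexity is $\lceil\rho^2/(2\lambda\varepsilon)\rceil$ in
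every dimension, which accounts for the second term of~\eqref{eq:main}. For the
squared distance in the presence of positive curvature, see Ohta and
P\'alfia~\cite{OP} and Mart\'{\i}nez-Rubio, Roux, and Pokutta~\cite{MRP}.

The perturbation $\tan d\sin d$ was introduced in~\cite{KK16}, where it is shown
that~\eqref{eq:ppa} is well defined on every admissible complete $\CAT(1)$
space. The $\Delta$-convergence of the algorithm was proved independently by
Kimura and Kohsaka~\cite{KK17} and by Esp\'{\i}nola and Nicolae~\cite{EN}. The
former paper also contains the following estimate.

\begin{theorem}[{\cite[Theorem~1.2 and its proof]{KK17}}]\label{thm:KK}
 Suppose that $\sum_n\lambda_n=\infty$. For every instance, the number
 $l=\sup_n d(x_{n-1},x_n)$ is at most $d(x_0,u)$, and
 \begin{align*}
  F_n\leq\frac{C}{\sum_{k=1}^n\lambda_k}\bigl(1-\cos d(x_0,u)\bigr)
  \quad(n\in\N),\qquad\text{where } C=\frac{\pi}{2}(1+\sec^2 l).
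 \end{align*}
\end{theorem}

Unlike the constants of G\"uler and Ba\v{c}\'ak, this $C$ depends on the
instance. In the setting of Theorem~\ref{thm:main}, it gives
$N(\rho,\varepsilon)=O(\sec^2\rho/(\lambda\varepsilon))$. The proof
of~\cite[Theorem~3.2]{EN} has an absolute constant, but only from an unspecified
index after which all steps are shorter than $\pi/4$. By counting the longer
steps, one can extract from that proof the bound
$O(\log\sec\rho+1/(\lambda\varepsilon))$. We know of no better upper bound in
the literature, and of no lower bound that diverges with $\sec\rho$.

Since admissible spaces have diameter at most $\pi/2$, one might expect the
dependence on $\rho$ to be removable. Theorem~\ref{thm:dim} shows that it is
not: whatever the parameters, no rate of convergence, however slow, holds for
all instances. Theorem~\ref{thm:main} gives the true dependence, including the
leading constant. Corollary~\ref{cor:var} shows that even doubly exponentially
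growing parameters leave the term $2L(\rho)$ unchanged.

This term has the following origin. While the error is large, the steps have
length close to $\pi/2$. A Bessel inequality then shows that $j$ consecutive
iterates have circumradius at least $\pi/2-O(1/\sqrt{j})$. A convex function
must grow at least like a power of order $\sqrt{j}$ away from a sublevel set of
this size. Consequently, the $j$th step backwards along the sequence multiplies
the logarithm of the error by at least a constant times $\sqrt{j}$, and $n$
steps with large error require $\log\sec\rho\geq e^{-O(n)}\sqrt{n!}$. Our
examples attain this bound up to the factor $e^{O(n)}$. They are obtained by
prescribing values and gradients, as in~\cite{THG}. On curved spaces, however,
the Euclidean interpolation conditions are in general insufficient; see
Criscitiello and Boumal~\cite[Section~8]{CB}. We therefore replace affine
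minorants by an explicit family of convex functions.

Section~\ref{sec:pre} collects the tools we use. Section~\ref{sec:fund} contains
the estimates behind the upper bounds. In Section~\ref{sec:PPA} we construct the
examples, in Theorem~\ref{thm:example}, and then prove Theorems~\ref{thm:main}
and~\ref{thm:dim}. Section~\ref{sec:cor} treats bounded dimension, variable
parameters, and other perturbations.

\section{Preliminaries}\label{sec:pre}

We write $\N=\{1,2,\dots\}$, and $\log$ is the natural logarithm. Our reference
for $\CAT(1)$ spaces is~\cite{BH}. The unit sphere $\S^n$ of $\R^{n+1}$ carries
the metric $d(x,y)=\arccos\ip{x}{y}$. A spherical simplex in $\S^n$ is the set
of unit vectors in the convex cone generated by $n+1$ linearly independent unit
vectors. If these vectors have positive inner products, then the simplex is an
admissible complete $\CAT(1)$ space of dimension $n$.

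In this section, $X$ is an admissible complete $\CAT(1)$ space and
$f\colon X\to\opclitvl{-\infty}{\infty}$ is proper, lower semicontinuous, and
convex along geodesics. Two points $x,y\in X$ are joined by a unique segment
$[x,y]$, which depends continuously on them, and balls are
convex~\cite[Proposition~II.1.4]{BH}.

\begin{lemma}[{\cite[Corollary~2.2]{KS}}]\label{lem:comp}
 Let $x,y_0,y_1\in X$, $l=d(y_0,y_1)$, and $t\in[0,1]$. If $y_t$ is the point
 of $[y_0,y_1]$ at distance $tl$ from $y_0$, then
 \begin{align*}
  \cos d(y_t,x)\sin l\geq
  \cos d(y_0,x)\sin\bigl((1-t)l\bigr)+\cos d(y_1,x)\sin(tl).
 \end{align*}
 In particular,
 \begin{align}\label{eq:mid}
  2\cos(l/2)\cos d(y_{1/2},x)\geq\cos d(y_0,x)+\cos d(y_1,x).
 \end{align}
\end{lemma}

A \emph{profile} is a convex $C^1$ function $\Phi\colon\opclitvl{0}{1}\to\R$
with $\Phi'<0$. For $\lambda>0$ and $x\in X$, the function
\begin{align}\label{eq:objective}
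 y\mapsto\lambda f(y)+\Phi\bigl(\cos d(y,x)\bigr)
\end{align}
has at most one minimizer, since its second term is strictly convex
by~\eqref{eq:mid}. The scheme~\eqref{eq:ppa} corresponds to
\begin{align*}
 \Phi_0(t)=\frac1t-t,\qquad \abs{\Phi_0'(t)}=1+\frac{1}{t^2}.
\end{align*}
For $\Phi=\Phi_0$, the minimizer exists~\cite[Theorem~4.2]{KK16}, and we denote
it by $R_{\lambda f}x$. The next inequality is obtained for $\Phi_0$ in the
proofs of~\cite[Lemma~3.1]{KK17} and~\cite[Lemma~3.1]{EN}. The same argument
works for every profile.

\begin{lemma}\label{lem:var}
 Suppose that $p$ minimizes~\eqref{eq:objective} and that $f(y)<\infty$. Put
 $c=\cos d(p,x)$ and $l=d(p,y)$. Then
 \begin{align*}
  \lambda\bigl(f(p)-f(y)\bigr)\leq
  \abs{\Phi'(c)}\frac{l}{\sin l}\bigl(c\cos l-\cos d(y,x)\bigr),
 \end{align*}
 where $l/\sin l$ is read as $1$ if $l=0$.
\end{lemma}

\begin{proof}
 We may assume that $l>0$. For $t\in[0,1]$, put
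 \begin{align*}
  \psi(t)=\frac{c\sin\bigl((1-t)l\bigr)+\cos d(y,x)\sin(tl)}{\sin l}.
 \end{align*}
 The point $y_t$ of $[p,y]$ at distance $tl$ from $p$ satisfies
 $\cos d(y_t,x)\geq\psi(t)>0$. Comparing the values of~\eqref{eq:objective} at
 $p$ and $y_t$ and using the convexity of $f$, we get
 $t\lambda(f(p)-f(y))\leq\Phi(\psi(t))-\Phi(\psi(0))$. Divide by $t$ and let
 $t\downarrow0$.
\end{proof}

If $f$ is the indicator function of a nonempty closed convex set $S$, then
$R_fx$ is the point $P_Sx$ of $S$ nearest to $x$. In this case
Lemma~\ref{lem:var} becomes the familiar inequality
\begin{align}\label{eq:proj}
 \cos d(x,y)\leq\cos d(x,P_Sx)\cos d(P_Sx,y)\quad(y\in S).
\end{align}

We also need the following form of Jung's theorem; compare Lang and
Schroeder~\cite{LS}.

\begin{lemma}\label{lem:Jung}
 If $\dim X\leq D<\infty$ and $K\subset X$ is finite, then there is $w\in X$
 with $\cos^2d(w,y)\geq1/(D+1)$ for all $y\in K$.
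\end{lemma}

\begin{proof}
 For any $y_1,\dots,y_j\in X$, we first find $w_j$ with
 $\cos d(w_j,y_i)\geq1/\sqrt j$ for all $i\leq j$. Take $w_1=y_1$. Given
 $w_{j-1}$, put $\theta=\arccos(1/\sqrt j)$. If $d(w_{j-1},y_j)\leq\theta$,
 take $w_j=w_{j-1}$. Otherwise, take the point $w_j$ of $[w_{j-1},y_j]$ at
 distance $\theta$ from $y_j$. For $i<j$, Lemma~\ref{lem:comp} gives
 \begin{align*}
  \cos d(w_j,y_i)\geq\cos d(w_{j-1},y_i)\sin\theta\geq1/\sqrt j.
 \end{align*}

 Thus any $D+1$ or fewer of the closed balls of radius
 $\arccos(1/\sqrt{D+1})$ centered at points of $K$ have a common point. Helly's
 theorem~\cite[Theorem~1.1]{Ivanov} states that a finite family of convex sets
 with this property has a common point, provided that the space has dimension
 at most $D$ and has unique segments depending continuously on their endpoints.
 This gives $w$.
\end{proof}

\section{Fundamental properties of proximal sequences in $\CAT(1)$ spaces}
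\label{sec:fund}

Fix an instance and positive parameters $\{\lambda_k\}$, define $\{x_k\}$
by~\eqref{eq:ppa}, and put
\begin{align*}
 s_k=d(x_{k-1},x_k),\qquad c_k=\cos s_k,\qquad r_k=d(x_k,u).
\end{align*}
The error $F_k$ is finite for $k\geq1$, while $F_0$ may be infinite.

\begin{lemma}\label{lem:basic}
 The sequences $\{F_k\}$ and $\{r_k\}$ are nonincreasing. Moreover:
 \begin{enumerate}
  \item[(i)] $1/c_k\leq1+\lambda_kF_{k-1}$ for all $k\in\N$;
  \item[(ii)] if $k\in\N$, $t\geq0$, and $f(y)\leq f(x_k)+t$, then
  $\cos d(y,x_{k-1})\leq c_k+\lambda_kc_k^2t$;
  \item[(iii)] $\sum_{k=1}^\infty\lambda_kc_kF_k\leq\pi$ and
  $\lambda_1F_1\leq\pi\sec r_0$.
 \end{enumerate}
\end{lemma}

\begin{proof}
 Testing~\eqref{eq:ppa} with the previous iterate gives
 $\lambda_kF_k+1/c_k-c_k\leq\lambda_kF_{k-1}$. This proves~(i) and the
 monotonicity of $\{F_k\}$. Part~(ii) follows from Lemma~\ref{lem:var}, because
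 $(1+c_k^{-2})\,l/\sin l\geq c_k^{-2}$. With $y=u$, the same lemma gives
 \begin{align}\label{eq:at-u}
  0\leq\lambda_kF_k\leq
  (1+c_k^{-2})\frac{r_k}{\sin r_k}(c_k\cos r_k-\cos r_{k-1}).
 \end{align}
 Hence $r_k\leq r_{k-1}$ and $c_1\geq\cos r_0$. The last factor
 in~\eqref{eq:at-u} is at most $c_k(\cos r_k-\cos r_{k-1})$, and
 $r_k/\sin r_k\leq\pi/2$. Therefore
 $\lambda_kc_kF_k\leq\pi(\cos r_k-\cos r_{k-1})$, and~(iii) follows.
\end{proof}

The next lemma is a Bessel inequality: iterates joined by steps of length close
to $\pi/2$ behave like an orthonormal system. Nearly right-angled configurations
were used in a related way by Fujiwara, Nagano, and
Shioya~\cite[Section~5]{FNS} to bound the radius of finite dimensional $\CAT(1)$
spaces of diameter at most $\pi/2$.

\begin{lemma}\label{lem:Bessel}
 For all integers $0\leq k\leq n$ and all $w\in X$,
 \begin{align*}
  \sum_{i=k}^n\cos^2d(w,x_i)\leq\prod_{i=k+1}^n(1+c_i).
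 \end{align*}
\end{lemma}

\begin{proof}
 We use downward induction on $k$, the case $k=n$ being trivial. Assume the
 assertion for some $k\geq1$ and denote its right hand side by $B\geq1$. Let
 $w\in X$ and put
 \begin{align*}
  S=\{y\in X:f(y)\leq f(x_k)\},\qquad
  \alpha=d(w,x_{k-1}),\qquad\beta=d(w,P_Sw).
 \end{align*}
 The points $x_k,\dots,x_n$ lie in $S$. By~\eqref{eq:proj} and the induction
 hypothesis at $P_Sw$,
 \begin{align*}
  \sum_{i=k-1}^n\cos^2d(w,x_i)
  &\leq\cos^2\alpha+B\cos^2\beta\\
  &\leq B(\cos^2\alpha+\cos^2\beta)
  =B\bigl(1+\cos(\alpha+\beta)\cos(\alpha-\beta)\bigr).
 \end{align*}
 Lemma~\ref{lem:basic}(ii) with $t=0$ gives
 $s_k\leq d(x_{k-1},P_Sw)\leq\alpha+\beta<\pi$. Thus
 $\cos(\alpha+\beta)\leq c_k$. Since $c_k>0$ and
 $0<\cos(\alpha-\beta)\leq1$, the sum is at most $B(1+c_k)$.
\end{proof}

We next show that the sublevel sets of $f$ expand slowly once they contain a set
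whose circumradius is close to $\pi/2$.

\begin{lemma}\label{lem:doubling}
 Let $a\in\R$, $\gamma>0$, and $x\in X$. Suppose that for each $w\in X$ there
 is $z\in X$ with $f(z)\leq a$ and $\cos d(w,z)\leq\gamma$. Then the function
 \begin{align*}
  H(t)=\max\{\cos d(x,y):y\in X,\ f(y)\leq a+t\}
 \end{align*}
 satisfies $H(2t)\leq(1+\gamma)H(t)$ for all $t\geq0$.
\end{lemma}

\begin{proof}
 Put $S=\{y\in X:f(y)\leq a+t\}$ and $w=P_Sx$, so that $H(t)=\cos d(x,w)$.
 Choose $z$ for this $w$ as in the hypothesis. Let $f(y)\leq a+2t$ and let $p$
 be the midpoint of $[y,z]$. Then $p\in S$. With $\alpha=d(w,z)$ and
 $\beta=d(y,z)/2$, we have $d(w,p)\geq\abs{\alpha-\beta}$. Using
 $\cos d(x,z)>0$, \eqref{eq:mid}, and~\eqref{eq:proj}, we obtain
 \begin{align*}
  \cos d(x,y)&\leq2\cos\beta\cos d(x,p)
  \leq2H(t)\cos\beta\cos(\alpha-\beta)\\
  &=H(t)\bigl(\cos\alpha+\cos(\alpha-2\beta)\bigr)\leq(1+\gamma)H(t).
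  \qedhere
 \end{align*}
\end{proof}

These two lemmas together limit the time during which the error can be large.

\begin{lemma}\label{lem:initial}
 Suppose that $\lambda_k\geq1$ for all $k$. If $n\in\N$ and $F_{n+1}>200$, then
 \begin{align*}
  \log F_{n+1}\leq\frac{3^n}{\sqrt{n!}}\log F_1.
 \end{align*}
\end{lemma}

\begin{proof}
 Lemma~\ref{lem:basic}(iii) gives $\sum_{i=1}^{n+1}c_i\leq\pi/200$. Fix
 $k\in\{2,\dots,n+1\}$ and put $j=n+2-k$. By Lemma~\ref{lem:Bessel}, every
 $w\in X$ satisfies
 \begin{align*}
  \min_{k\leq i\leq n+1}\cos d(w,x_i)\leq\frac{e^{\pi/400}}{\sqrt j}
  \leq\frac{1.01}{\sqrt j}=:\gamma.
 \end{align*}
 Hence Lemma~\ref{lem:doubling} applies with $a=f(x_k)$ and $x=x_{k-1}$. By
 parts~(ii) and~(iii) of Lemma~\ref{lem:basic} and the inequality $F_k>200$,
 \begin{align*}
  H(F_k)\leq c_k(1+\lambda_kc_kF_k)\leq\frac{\pi(1+\pi)}{F_k}
  \leq\frac{14}{F_k}\leq F_k^{-1/2}.
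 \end{align*}
 The integer $q=\lceil\log_2(F_{k-1}/F_k)\rceil$ satisfies
 $0\leq q\leq\log_2F_{k-1}$ and $f(x_{k-1})\leq a+2^qF_k$. Therefore
 \begin{align*}
  1=H(2^qF_k)\leq(1+\gamma)^qF_k^{-1/2},
 \end{align*}
 and so
 \begin{align*}
  \log F_k\leq2\gamma q\leq\frac{2.02}{\sqrt j\,\log2}\log F_{k-1}
  \leq\frac{3}{\sqrt j}\log F_{k-1}.
 \end{align*}
 Combining these inequalities for $j=1,\dots,n$ completes the proof.
\end{proof}

For $T>1$, let $\nu(T)$ be the least $n\in\N$ with
$3^{-n}\sqrt{n!}\geq\log T$. Stirling's formula gives
\begin{align}\label{eq:nu}
 \nu(T)=\bigl(2+o(1)\bigr)\frac{\log\log T}{\log\log\log T}
 \quad(T\to\infty).
\end{align}
When $\lambda_k\geq1$ for all $k$, Lemma~\ref{lem:initial} shows that
\begin{align}\label{eq:initial}
 F_1\leq T\quad\Longrightarrow\quad F_{\nu(T)+1}\leq200.
\end{align}
From then on, the algorithm behaves essentially as in a Euclidean space.

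\begin{lemma}\label{lem:final}
 Suppose that $\lambda_k\geq1$ for all $k$ and that $F_m\leq200$.
 \begin{enumerate}
  \item[(i)] We have $F_{m+j}\leq201\pi/j$ for all $j\in\N$.
  \item[(ii)] If $\lambda_k=1$ for all $k$ and $\eta>0$, then there is
  $j_\eta\in\N$, depending only on $\eta$, such that
  $F_{m+j_\eta+i}\leq(1+\eta)\pi^2/(8i)$ for all $i\in\N$.
 \end{enumerate}
\end{lemma}

\begin{proof}
 For $k>m$, Lemma~\ref{lem:basic}(i) gives $\lambda_kc_k\geq1/201$. Thus~(i)
 follows from Lemma~\ref{lem:basic}(iii) and the monotonicity of $\{F_k\}$.

 To prove~(ii), choose $j_\eta$ with $1+(1+201\pi/j_\eta)^2\leq2(1+\eta)$ and
 put $l=m+j_\eta$ and $n=l+i$. We may assume that $F_n>0$, so that $r_n>0$. Let
 $l<k\leq n$. By~(i) and Lemma~\ref{lem:basic}(i), we have
 $1+c_k^{-2}\leq2(1+\eta)$. Since $\delta_k=r_{k-1}-r_k$ lies in $[0,s_k]$,
 \begin{align*}
  c_k\cos r_k-\cos r_{k-1}\leq\cos\delta_k\cos r_k-\cos(r_k+\delta_k)
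  =\sin r_k\sin\delta_k.
 \end{align*}
 Hence~\eqref{eq:at-u} yields
 \begin{align}\label{eq:slope}
  F_k/r_k\leq(1+c_k^{-2})\sin\delta_k\leq2(1+\eta)\delta_k.
 \end{align}
 Lemma~\ref{lem:var} with $y=x_{k-1}$ and the first inequality
 of~\eqref{eq:slope} give
 \begin{align*}
  F_{k-1}-F_k\geq(1+c_k^{-2})s_k\sin s_k\geq\delta_kF_k/r_k,
 \end{align*}
 that is, $F_{k-1}/r_{k-1}\geq F_k/r_k$. Summing~\eqref{eq:slope} over
 $l<k\leq n$, we conclude that
 \[
  iF_n\leq2(1+\eta)r_n(r_l-r_n)\leq(1+\eta)r_l^2/2\leq(1+\eta)\pi^2/8.
  \qedhere
 \]
\end{proof}

\section{The complexity of the proximal point algorithm in $\CAT(1)$ spaces}
\label{sec:PPA}

Both lower bounds rest on the following theorem, which inserts $n$ steps in
front of a one dimensional linear problem.

\begin{theorem}\label{thm:example}
 Let $\Phi$ be a profile with $\sup_{0<t\leq1}t\abs{\Phi'(t)}=\infty$. Let
 $n\geq0$ be an integer, let $a,\lambda_1,\dots,\lambda_n>0$, and let
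 $\arccos(1/4)\leq r<\pi/2$. Then there exist an admissible spherical simplex
 $X\subset\S^{n+1}$ with vertices $p_0,\dots,p_n,u$ and a Lipschitz convex
 function $f\colon X\to\R$ with the following properties.
 \begin{enumerate}
  \item[(i)] For $1\leq k\leq n$, the point $p_k$ is the minimizer of
  $\lambda_kf+\Phi(\cos d(\,\cdot\,,p_{k-1}))$.
  \item[(ii)] We have $d(p_n,u)=r$ and $f\geq a\,d(\,\cdot\,,u)$ on $X$, with
  equality on $[u,p_n]$.
  \item[(iii)] If $\Phi=\Phi_0$ and $n\geq1$, then
  \begin{align*}
   \log\sec d(p_0,u)\leq\bigl(66\sqrt n\bigr)^n\log B,
  \end{align*}
  where $B=\max\{72n,\ \sec r,\ (ar)^{\pm1},\
  \lambda_1^{\pm1},\dots,\lambda_n^{\pm1}\}$.
 \end{enumerate}
\end{theorem}

We begin by describing the simplices. Let $n\in\N$ and
$c_1,\dots,c_{n+1}\in\opclitvl{0}{1/4}$. There are linearly independent unit
vectors $p_0,\dots,p_{n+1}\in\R^{n+2}$ with
\begin{align}\label{eq:Gram}
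 \ip{p_i}{p_j}=2\prod_{l=i+1}^j\frac{c_l}{2}\qquad(0\leq i<j\leq n+1).
\end{align}
Indeed, the off-diagonal entries in any row of the prescribed Gram matrix are
positive and have sum at most $4\sum_{l\geq1}8^{-l}=4/7$, so the matrix is
positive definite. These vectors span an admissible spherical simplex $X$. The
next lemma provides our substitute for affine functions on $X$. Gradients are
taken on the sphere.

\begin{lemma}\label{lem:support}
 Let $X$ be as above and put $m=5\sqrt n+1$. Let $p\in X$, $A>0$, and
 $v\in\R^{n+2}$ with $\ip vp=0$. Then there is a $C^2$ function $h$ on a
 neighborhood of $X$ in $\S^{n+1}$ which is convex on $X$ and satisfies:
 \begin{enumerate}
  \item[(i)] $h(p)=A$ and $\nabla h(p)=v$;
  \item[(ii)] $h(y)=0$ whenever $y\in X$ and $\ip vy\leq-m^2A$;
  \item[(iii)] $0\leq h\leq A\bigl(m^2+\norm v/A\bigr)^m$ on $X$.
 \end{enumerate}
\end{lemma}

\begin{proof}
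 Put $q=m-1$, $z=2\sum_{i=0}^{n+1}p_i$, and $g(y)=\ip zy-1$. We have
 $2\leq\ip z{p_i}\leq4$ for all $i$, and hence
 $\norm z^2\leq8(n+2)\leq q^2$. Each $y\in X$ is a nonnegative combination of
 the $p_i$ whose coefficients have sum at least $1$. Therefore
 \begin{align}\label{eq:g}
  1\leq g\leq q\quad\text{on }X.
 \end{align}
 With $z'=z-\ip zp p=\nabla g(p)$, define
 \begin{align*}
  \ell(y)=\ip{p+\frac{v}{mA}+\frac{q\,z'}{m\,g(p)}}{y},\qquad
  h(y)=A\,g(p)^q\,\frac{\max\{\ell(y),0\}^m}{g(y)^q}.
 \end{align*}
 Since $m>2$, the function $h$ is $C^2$ where $g>0$. We have $\ell(p)=1$ and
 $\nabla h(p)=A\bigl(m\nabla\ell(p)-qz'/g(p)\bigr)=v$, which proves~(i). As
 $\norm{z'}\leq q$, we also have
 \begin{align*}
  \ell(y)\leq m+\frac{\ip vy}{mA}\quad(y\in X).
 \end{align*}
 This proves~(ii). It also proves~(iii), because $(g(p)/g(y))^q\leq m^m$
 by~\eqref{eq:g}.

 Along a unit speed geodesic in $X$, we have $\ell''=-\ell$ and $g''=-g-1$.
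 Where $\ell>0$, put $P=\ell'/\ell$ and $Q=g'/g$. Then~\eqref{eq:g} gives
 \begin{align*}
  \frac{h''}{h}
  &=-m(1+P^2)+q\Bigl(1+\frac1g+Q^2\Bigr)+(mP-qQ)^2\\
  &=\frac qg-1+mq(P-Q)^2\geq0.
 \end{align*}
 Where $\ell\leq0$, we have $h''=0$. Thus $h$ is convex on $X$.
\end{proof}

\begin{proof}[The proof of Theorem~\ref{thm:example}]
 For $n=0$, take an arc $[u,p_0]$ of length $r$ and $f=a\,d(\,\cdot\,,u)$. Let
 $n\geq1$ and $m=5\sqrt n+1$. We choose the data backwards, starting from
 $c_{n+1}=b_n=\cos r$ and $A_n=ar$. Suppose that $1\leq k\leq n$ and that
 $b_k\in\opclitvl01$ and $A_k>0$ are defined. Since $t\abs{\Phi'(t)}$ is
 unbounded on $\opclitvl0{1/4}$, we can choose $c_k\in\opclitvl0{1/4}$ such
 that $G_k=\abs{\Phi'(c_k)}/\lambda_k$ satisfies
 \begin{align}\label{eq:choice}
  c_kb_kG_k\geq2m^2A_k.
 \end{align}
 We then put
 \begin{align}\label{eq:recursion}
  b_{k-1}=\frac{c_kb_k}{2},\qquad
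  A_{k-1}=A_k\left(\frac{2G_k}{A_k}\right)^m.
 \end{align}
 By~\eqref{eq:choice}, we have $G_k\geq m^2A_k$, and hence
 $A_{k-1}\geq2A_k$.

 Let $X$ be the simplex given by~\eqref{eq:Gram} and put $u=p_{n+1}$. Then
 \begin{align*}
  \ip{p_k}{p_j}\geq\ip{p_k}{u}=b_k\qquad(0\leq k<j\leq n+1),
 \end{align*}
 and in particular $d(p_n,u)=r$. For $1\leq k\leq n$, the vector
 $v_k=G_k(p_{k-1}-c_kp_k)$ is orthogonal to $p_k$ and has norm at most $G_k$.
 By~\eqref{eq:Gram} and~\eqref{eq:choice},
 \begin{align*}
  \ip{v_k}{p_j}=-\frac12c_kG_k\ip{p_k}{p_j}\leq-m^2A_k\qquad(j>k).
 \end{align*}
 Lemma~\ref{lem:support} therefore provides a convex function $h_k$ on $X$ with
 \begin{align}\label{eq:hk}
  h_k(p_k)=A_k,\quad\nabla h_k(p_k)=v_k,\quad
  h_k(p_j)=0\ \ (j>k),\quad0\leq h_k\leq A_{k-1}.
 \end{align}
 Define
 \begin{align*}
  f=\max\{h_1,\dots,h_n,\ a\,d(\,\cdot\,,u)\}.
 \end{align*}
 The function $d(\,\cdot\,,u)$ is convex on the open hemisphere centered at
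 $u$. Thus $f$ is convex and Lipschitz on $X$, and $f(u)=0$.

 We claim that $f(p_k)=A_k$ for $1\leq k\leq n$. By~\eqref{eq:hk}, we have
 $h_i(p_k)=0$ for $i<k$ and $h_i(p_k)\leq A_{i-1}\leq A_k$ for $i>k$. Moreover,
 $a\,d(p_n,u)=A_n$, and $a\,d(p_k,u)\leq2ar\leq A_k$ for $k<n$ because
 $r>\pi/4$. This proves the claim. In particular, $f(p_n)=ar$. Convexity now
 gives $f\leq a\,d(\,\cdot\,,u)$ on $[u,p_n]$, and~(ii) follows.

 The function $\lambda_kh_k+\Phi(\ip{\,\cdot\,}{p_{k-1}})$ is convex on $X$,
 and its gradient at $p_k$ is
 \begin{align*}
  \lambda_kv_k+\Phi'(c_k)(p_{k-1}-c_kp_k)=0.
 \end{align*}
 Hence it is minimized at $p_k$. Since $f\geq h_k$ with equality at $p_k$, we
 obtain~(i).

 Finally, let $\Phi=\Phi_0$. Since $t\abs{\Phi_0'(t)}\geq1/t$, we may
 satisfy~\eqref{eq:choice} by taking
 \begin{align*}
  c_k=\min\left\{\frac14,\ \frac{b_k}{2m^2\lambda_kA_k}\right\}.
 \end{align*}
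 Put $T_k=\max\{B,A_k,1/b_k\}$, so that $T_n=B$. We have $m\leq6\sqrt n$,
 $2m^2\leq B$, and $A_k\geq ar\geq1/B$. It follows that $1/c_k\leq T_k^4$ and
 $2G_k\leq4/(\lambda_kc_k^2)\leq T_k^{10}$. By~\eqref{eq:recursion},
 \begin{align*}
  1/b_{k-1}\leq T_k^6,\qquad A_{k-1}=A_k^{1-m}(2G_k)^m\leq T_k^{11m}.
 \end{align*}
 Thus $\log T_{k-1}\leq66\sqrt n\log T_k$. Since
 $\sec d(p_0,u)=1/b_0\leq T_0$, we obtain~(iii).
\end{proof}

It remains to follow the algorithm along $[u,p_n]$. Put
$\varphi(t)=\tan t\sin t$. Its derivative $\varphi'(t)=(1+\sec^2t)\sin t$
increases from $0$ to $\infty$ on $\clopitvl0{\pi/2}$, and
$\varphi'(t)\geq2\tan t\geq2t$.

\begin{lemma}\label{lem:line}
 In the situation of Theorem~\ref{thm:example}, let $\lambda>0$ and define
 $\sigma$ by $\varphi'(\sigma)=\lambda a$. If $x\in[u,p_n]$ and
 $d(x,u)\geq\sigma$, then $R_{\lambda f}x$ is the point of $[u,x]$ at distance
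 $\sigma$ from $x$.
\end{lemma}

\begin{proof}
 For $y\in X$ and $t=d(x,y)$, the convexity of $\varphi$ gives
 \begin{align*}
  \lambda f(y)+\varphi(t)\geq\lambda a\bigl(d(x,u)-t\bigr)+\varphi(t)
  \geq\lambda a\bigl(d(x,u)-\sigma\bigr)+\varphi(\sigma).
 \end{align*}
 Equality holds throughout at the stated point.
\end{proof}

We can now prove the two main theorems.

\begin{proof}[The proof of Theorem~\ref{thm:main}]
 Replacing $f$ by $\lambda f$ and $\varepsilon$ by $\lambda\varepsilon$, we may
 assume that $\lambda=1$ and $\varepsilon\leq1$. Fix $\eta\in\openitvl01$ and
 write $L=L(\rho)$. Note that $L\to\infty$ as $\rho\uparrow\pi/2$.

 We start with the upper bound. If $d(x_0,u)\leq\rho$, then
 $F_1\leq\pi\sec\rho$ by Lemma~\ref{lem:basic}(iii). Thus~\eqref{eq:initial}
 and Lemma~\ref{lem:final}(ii) give
 \begin{align}\label{eq:upper}
  N(\rho,\varepsilon)\leq\nu(\pi\sec\rho)+j_\eta+2
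  +\frac{(1+\eta)\pi^2}{8\varepsilon}.
 \end{align}
 By~\eqref{eq:nu}, we have $\nu(\pi\sec\rho)+j_\eta+2=(2+o(1))L$. Since $\eta$
 is arbitrary, the upper bound follows, uniformly in $\varepsilon$.

 For the lower bound, fix $r\in\clopitvl{\arccos(1/4)}{\pi/2}$. Given
 $n\geq0$, apply Theorem~\ref{thm:example} with $\Phi=\Phi_0$ and
 $a=2\varepsilon/r$, and start the algorithm at $x_0=p_0$. Then $u$ is the only
 minimizer of $f$, and $x_n=p_n$. The number $\sigma$ in Lemma~\ref{lem:line}
 is at most $a/2=\varepsilon/r$. Let $j$ be the largest integer less than
 $r^2/(2\varepsilon)$. Then $j\sigma<r/2$, and $j$ applications of that lemma
 give $F_{n+j}=a(r-j\sigma)>\varepsilon$. Consequently,
 \begin{align}\label{eq:lower}
  N(\rho,\varepsilon)\geq n+\frac{r^2}{2\varepsilon}
  \quad\text{provided that }d(p_0,u)\leq\rho.
 \end{align}

 If $\varepsilon\geq L^{-2}$, take $n=\lfloor2(1-\eta)L\rfloor$. Then
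 $B=O(L^2)$ uniformly in $\varepsilon$, and Theorem~\ref{thm:example}(iii)
 gives
 \begin{align*}
  \log\log\sec d(p_0,u)\leq\frac n2\log n+n\log66+\log\log B
  =\bigl(1-\eta+o(1)\bigr)L\log L.
 \end{align*}
 Since $L\log L=(1+o(1))\log\log\sec\rho$, the condition in~\eqref{eq:lower}
 holds once $\rho$ exceeds a threshold depending only on $\eta$ and $r$.

 If $\varepsilon<L^{-2}$, take $n=0$. The condition in~\eqref{eq:lower} holds
 for $\rho\geq r$, and the term $2L\leq2/(L\varepsilon)$ is uniformly
 negligible in comparison with $1/\varepsilon$.

 The two cases show that
 \begin{align*}
  \liminf_{\rho\uparrow\pi/2}\ \inf_{0<\varepsilon\leq1}
  \frac{N(\rho,\varepsilon)}{2L+\pi^2/(8\varepsilon)}
  \geq\min\left\{1-\eta,\ \frac{4r^2}{\pi^2}\right\}.
 \end{align*}
 Letting $\eta\downarrow0$ and $r\uparrow\pi/2$ completes the proof.
\end{proof}

\begin{proof}[The proof of Theorem~\ref{thm:dim}]
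 To prove~(i), let $\theta>0$ be small. Apply Theorem~\ref{thm:example} with
 $\Phi=\Phi_0$, with $n-1$ in place of $n$, and with
 \begin{align*}
  r=\frac\pi2-\theta,\qquad a=\frac{\varphi'(r-\theta)}{\lambda_n}.
 \end{align*}
 The simplex has dimension $n\leq D$. Starting from $x_0=p_0$, we have
 $x_{n-1}=p_{n-1}$, and Lemma~\ref{lem:line} shows that $x_n$ is the point of
 $[u,p_{n-1}]$ at distance $\theta$ from $u$. Hence
 \begin{align*}
  F_n=a\theta\geq\frac{\theta\cos2\theta}{\lambda_n\sin^22\theta},
 \end{align*}
 which tends to $\infty$ as $\theta\downarrow0$.

 To prove~(ii), apply Lemma~\ref{lem:Jung} to $\{x_0,\dots,x_n\}$. For the
 resulting point $w$, Lemma~\ref{lem:Bessel} gives
 \begin{align*}
  \frac{n+1}{D+1}\leq\sum_{i=0}^n\cos^2d(w,x_i)
  \leq\exp\left(\sum_{k=1}^nc_k\right).
 \end{align*}
 On the other hand,
 $F_n\bigl(\min_{k\leq n}\lambda_k\bigr)\sum_{k=1}^nc_k\leq\pi$ by
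 Lemma~\ref{lem:basic}(iii). These two inequalities give~(ii).
\end{proof}

\begin{remark}
 The functions in Theorem~\ref{thm:example} have very large Lipschitz
 constants, and this cannot be avoided. By Lemma~\ref{lem:initial}, any
 instance with $\lambda_k\geq1$ for all $k$ and $F_{n+1}>200$ has
 $F_1\geq\exp(3^{-n}\sqrt{n!})$.
\end{remark}

\section{Three corollaries}\label{sec:cor}

For $D\in\N$, define $N_D(\rho,\varepsilon)$ in the same way as
$N(\rho,\varepsilon)$, using only the instances with $\dim X\leq D$. The first
corollary combines the two main theorems.

\begin{corollary}\label{cor:dim}
 Let $\lambda>0$ and $\lambda_n=\lambda$ for all $n\in\N$. Then
 \begin{align*}
  N_D(\rho,\varepsilon)=\bigl(1+o(1)\bigr)
  \left(\min\{D,2L(\rho)\}+\frac{\pi^2}{8\lambda\varepsilon}\right)
 \end{align*}
 as $D\to\infty$ and $\rho\uparrow\pi/2$ jointly, uniformly in
 $\varepsilon\in\opclitvl0{1/\lambda}$.
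\end{corollary}

\begin{proof}
 We may assume that $\lambda=1$. If $\dim X\leq D$, then
 $F_{D+1}\leq\pi(D+2)$ by Theorem~\ref{thm:dim}(ii).
 Applying~\eqref{eq:initial} to the sequence started at $x_D$, we see that the
 term $\nu(\pi\sec\rho)$ in~\eqref{eq:upper} may be replaced by
 $D+\nu(\pi(D+2))=(1+o(1))D$. Taking the better of the two estimates gives the
 upper bound. For the lower bound, repeat the proof of Theorem~\ref{thm:main},
 taking $n=\min\{D-1,\lfloor2(1-\eta)L\rfloor\}$ when
 $\varepsilon\geq L^{-2}$. The simplices used then have dimension at most $D$.
\end{proof}

\begin{corollary}\label{cor:var}
 Suppose that $\inf_n\lambda_n>0$ and $\log\log(3+\lambda_n)=o(n\log n)$. Then,
 for each fixed $\varepsilon>0$,
 \begin{align*}
  N(\rho,\varepsilon)=\bigl(2+o(1)\bigr)L(\rho)
  \quad\text{as }\rho\uparrow\pi/2.
 \end{align*}
\end{corollary}

\begin{proof}
 After rescaling $f$ and $\varepsilon$, we may assume that $\lambda_n\geq1$ for
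 all $n$. By Lemma~\ref{lem:basic}(iii), \eqref{eq:initial}, and
 Lemma~\ref{lem:final}(i),
 \begin{align*}
  N(\rho,\varepsilon)\leq\nu(\pi\sec\rho)+2+201\pi/\varepsilon
  =\bigl(2+o(1)\bigr)L(\rho).
 \end{align*}
 Conversely, fix $\eta\in\openitvl01$ and apply Theorem~\ref{thm:example} with
 $\Phi=\Phi_0$, $r=\arccos(1/4)$, $a=2\varepsilon/r$, and
 $n=\lfloor2(1-\eta)L(\rho)\rfloor$. The hypothesis gives
 $\log\log B=o(n\log n)$. As in the proof of Theorem~\ref{thm:main}, it follows
 that $d(p_0,u)\leq\rho$ for $\rho$ close to $\pi/2$. The sequence started at
 $p_0$ has $F_n=2\varepsilon$, so $N(\rho,\varepsilon)>n$.
\end{proof}

The last corollary identifies the profiles for which a uniform rate exists.

\begin{corollary}\label{cor:profile}
 Let $\Phi$ be a profile, $K=\sup_{0<t\leq1}t\abs{\Phi'(t)}$, $n\in\N$, and
 $\lambda_1,\dots,\lambda_n>0$. Consider the instances for which there are
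 points $x_1,\dots,x_n$ such that each $x_k$ minimizes
 $\lambda_kf+\Phi(\cos d(\,\cdot\,,x_{k-1}))$. Then $f(x_n)-f(u)$ is bounded
 over these instances if and only if $K<\infty$. In that case,
 \begin{align*}
  f(x_n)-f(u)\leq\frac{\pi K}{2\sum_{k=1}^n\lambda_k}
  \bigl(1-\cos d(x_0,u)\bigr).
 \end{align*}
\end{corollary}

\begin{proof}
 If $K=\infty$, then Theorem~\ref{thm:example} gives instances with
 $f(x_n)-f(u)=ar$, where $a$ is arbitrary. If $K<\infty$, we use the
 telescoping argument of~\cite{KK17}. Exactly as in the proof of
 Lemma~\ref{lem:basic}, Lemma~\ref{lem:var} gives
 \begin{align*}
  \lambda_k\bigl(f(x_k)-f(u)\bigr)\leq
  \frac{\pi K}{2}\bigl(\cos d(x_k,u)-\cos d(x_{k-1},u)\bigr).
 \end{align*}
 Sum over $k$ and use $f(x_n)\leq f(x_k)$.
\end{proof}

\begin{remark}
 The resolvent of Kajimura and Kimura~\cite{KaK} has the profile
 $\Phi(t)=-\log t$, for which $K=1$. It therefore has a uniform rate. By
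 Corollary~\ref{cor:profile}, no profile with $\Phi(t)/\log(1/t)\to\infty$ as
 $t\downarrow0$ has one.
\end{remark}

\end{document}
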